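# POISSON STATISTICS AND A STRONG LAW FOR THE VALUES OF DEGENERATE U-STATISTICS

Claude

*Autonomous unpublished manuscript*

For i.i.d. observations $X_1,X_2,\dots$, a symmetric degenerate square integrable kernel $\phi$ and an integrable function $g$, consider
$$W_n=\sum_{1\le i<j\le n}\phi(X_i,X_j)+\sum_{1\le i\le n}g(X_i).$$
The numbers $W_1,\dots,W_N$ occupy a range of length of order $N$. Assuming that $\phi$ has at least five nonzero eigenvalues, we describe them on the scale of their mean spacing. For every bounded interval $I$, almost surely,
$$\#\{n\le N: W_n\in I\}=\big(p(0)\,\mathfrak m(I)+o(1)\big)\log N .$$
Here $p$ is the limiting density of $W_n/n$, and $\mathfrak m$ is Lebesgue measure or, for lattice valued statistics, is given by a singular series. Four eigenvalues do not suffice for this law. Near a level $yN$, $y\ne0$, the values form asymptotically a Poisson cluster process directed by the local time of the limiting process. For quadratic forms of rank at least five along a centered random walk with finite variance, these results are path analogues of the quantitative Oppenheim theorem and of the Berry–Tabor conjecture.

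*Key words and phrases.* Degenerate U-statistics, concentration functions, Poisson convergence, local time, random walks, quadratic forms, singular series.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. with law $\mu$ on a measurable space $\mathscr X$. For a real symmetric kernel $\phi$ and a real function $g$, put $W_0=0$ and
$$W_n=\sum_{1\le i<j\le n}\phi(X_i,X_j)+\sum_{1\le i\le n}g(X_i),\tag{1.1}$$
where
$$\mathbf E\phi(x,X)=0\ \text{ for all }x,\qquad \mathbf E\phi^2(X_1,X_2)<\infty,\qquad \mathbf E|g(X)|<\infty .\tag{1.2}$$
Let $q_1,q_2,\dots$ be the eigenvalues of the integral operator with kernel $\phi$ in $L^2(\mu)$, listed by decreasing modulus. Besides (1.2), our only standing assumption is
$$q_5\ne0 .\tag{1.3}$$

A basic example is $W_n=Q(S_n)$, where $S_n$ is a centered random walk in $\mathbb R^d$ with finite variance and $Q$ is a quadratic form. Here $\phi(x,y)=Q(x+y)-Q(x)-Q(y)$ and $g=Q$. Condition (1.3) means that $Q$ has rank at least five on the span of the steps.

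The finite-dimensional distributions of $N^{-1}W_{[Nu]}$ converge to those of
$$Y(u)=\tfrac12\sum_j q_j\big(B_j^2(u)-u\big)+u\,\mathbf Eg(X),\tag{1.4}$$
where the $B_j$ are independent Brownian motions. Thus the mean spacing of $W_1,\dots,W_N$ is of order one. Bentkus and Götze (1999) bounded the concentration of a single $W_N$ on this scale. We determine how the whole sequence is distributed on it.

Denote by $p$ the continuous density of $Y(1)$. For $y\neq0$, denote by $L(y)$ the occupation density at $y$ of $Y(u)$, $0\le u\le1$ (see Lemma 2.1).

Call the statistic *lattice* if $\phi(X_1,X_2)$ and $g(X)$ lie a.s. in $a\mathbb Z$, for some $a>0$. In that case we rescale so that $a=1$ and define, for $x\in\mathbb Z$,
$$\mathfrak S_q(x)=\lim_{N\to\infty}\frac qN\sum_{n\le N}\mathbf P\{W_n\equiv x \bmod q\},\qquad \mathfrak S(x)=\lim_{k\to\infty}\mathfrak S_{k!}(x).\tag{1.5}$$
These limits exist, and $\mathfrak S$ is bounded (Section 7). Put $\mathfrak m=\sum_x\mathfrak S(x)\delta_x$ in the lattice case. Otherwise let $\mathfrak m$ be Lebesgue measure.

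**THEOREM 1.1.** *Assume* (1.2) *and* (1.3).

(i) *For every bounded interval $I$, almost surely,*
$$\lim_{N\to\infty}\frac{\#\{n\le N:W_n\in I\}}{\log N}=p(0)\,\mathfrak m(I).\tag{1.6}$$

(ii) *We have $p(0)>0$ if $Y(1)$ takes both signs with positive probability, in particular if $\mathbf Eg(X)=0$. In the lattice case, $\mathfrak S(x)>0$ if and only if for every $q$ there is an $n$ with $\mathbf P\{W_n\equiv x\bmod q\}>0$.*

The second theorem involves the random walk $H_n=\sum_{i\le n}\phi(X_i,\cdot)$ in $L^2(\mu)$. By (1.3) it is transient, so that $\gamma=\mathbf P\{H_n\ne0\text{ for all }n\ge1\}>0$. For continuous $f\ge0$ with compact support, write
$$f^\sharp(x)=\big(1-e^{-f(x)}\big)\,\mathbf E\exp\Big\{-\sum_{l\ge1:\,H_l=0}f(x+W_l)\Big\}.$$

**THEOREM 1.2.** *Assume* (1.2) *and* (1.3). *Let $x_{jN}/N\to y_j$, $1\le j\le r$, where the $y_j$ are distinct and nonzero. Suppose that the translates $\mathfrak m(x_{jN}+\cdot)$ converge vaguely to measures $\mathfrak m_j$. Then, for continuous $f_j\ge0$ with compact support,*
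$$\mathbf E\exp\Big\{-\sum_{j\le r}\sum_{n\le N}f_j(W_n-x_{jN})\Big\}\to\mathbf E\exp\Big\{-\sum_{j\le r}L(y_j)\int f_j^\sharp\,d\mathfrak m_j\Big\}.\tag{1.7}$$

The hypothesis on the translates is void in the nonlattice case, and it always holds along subsequences. The limit is simplest when
$$W_l=0\quad\text{a.s. on }\{H_l=0\},\quad\text{for all }l.\tag{1.8}$$
This holds for $W_n=Q(S_n)$. It also holds, with $\gamma=1$, if the law of $\phi(X,\cdot)$ has no atoms.

Under (1.8) we have $f^\sharp=\gamma(1-\mathbf Ee^{-f\zeta})$, where $\zeta\ge1$ is geometric with mean $1/\gamma$. Given $Y$, the limiting point processes in (1.7) are therefore independent Poisson processes with intensities $\gamma L(y_j)\mathfrak m_j$, whose points carry independent geometric multiplicities.

**COROLLARY 1.3.** *Assume* (1.2), (1.3) *and* (1.8).

(i) *In the nonlattice case, let $\Gamma_N(a)$ be the number of gaps longer than $a>0$ between neighboring points of $\{W_1,\dots,W_N\}$. Then*
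$$N^{-1}\Gamma_N(a)\to_{\mathscr D}\int\gamma L(y)\,e^{-a\gamma L(y)}\,dy .$$

(ii) *In the lattice case, let $\sigma$ be the limiting distribution of the sequence $\mathfrak S(x)$. Then the number of distinct values satisfies*
$$N^{-1}\#\{W_1,\dots,W_N\}\to_{\mathscr D}\iint\big(1-e^{-s\gamma L(y)}\big)\,\sigma(ds)\,dy .$$

These results have counterparts in number theory. Let $Q$ be a nondegenerate form in $d\ge5$ variables which is not proportional to an integral form. Let $S_n$ be a centered walk with finite variance whose steps generate $\mathbb Z^d$.

For indefinite $Q$, Eskin, Margulis and Mozes (1998) proved that the values of $Q$ at all lattice points of a large ball are locally equidistributed. Theorem 1.1 shows that the same is true on almost every path, where the number of $n\le N$ with $Q(S_n)\in I$ is asymptotic to $p(0)|I|\log N$.

For generic definite forms, Berry and Tabor (1977) predicted Poisson statistics for the values at all lattice points. That conjecture is open; for pair correlations see Sarnak (1997) and Eskin, Margulis and Mozes (2005). Theorem 1.2 does not address it, but gives conditionally Poisson statistics on the path, for every $Q$ as above. For integral forms the singular series appears, as in the following formula.

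**COROLLARY 1.4.** *Let $S_n$ be simple random walk in $\mathbb Z^d$, $d\ge5$, with escape probability $\gamma$. Let $\mathfrak S$ be the singular series for sums of $d$ squares. Then, as $x\to\infty$ through the integers,*
$$\mathbf P\{|S_n|^2=x\text{ for some }n\}=\frac{d\gamma\,\mathfrak S(x)}{d-2+d\gamma\,\mathfrak S(x)}+o(1).$$

The eigenvalue condition in Theorem 1.1 cannot be relaxed.

**EXAMPLE 1.5.** Let $S_n$ be simple random walk in $\mathbb Z^4$ and $Q(x)=x_1x_2-x_3x_4$, so that $q_4\ne0$. The value $Q(S_n)$ is zero whenever the first and third coordinates vanish. These coordinates form a planar walk. Its number of zeros up to time $N$, divided by $\log N$, has an exponential limit law [Erdős and Taylor (1960)]. By the Hewitt–Savage law, the ratio in (1.6) has upper limit $+\infty$ a.s. if $0\in I$.

We do not treat $q_5=0$, and we obtain no rates of convergence.

For a single $N$, Götze (1979) approximated the law of $W_N/N$ with error $\mathscr O(N^{-1+\varepsilon})$, under moment and eigenvalue conditions. Bentkus and Götze (1999) removed the $\varepsilon$ and proved a concentration bound $\mathscr O(N^{-1})$ for $q_9\neq0$. They suggested that five is the right number of eigenvalues. Götze and Zaitsev (2014) confirmed this for quadratic forms in finite dimension. Liu, Liu, Shao, Shi and Xu (2026) found sharp Berry–Esseen rates under third moments.

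For the sequence $(W_n)$ there are laws of the iterated logarithm [Giné, Kwapień, Latała and Zinn (2001)] and strong approximations [Dehling, Denker and Philipp (1984); Cai, Hu and Li (2026)]. Their errors are unbounded, so they do not detect visits to a fixed interval.

The proofs use the symmetrization of Götze (1979), the idea of a multiplicative inequality from Bentkus and Götze (1999), and a lattice mean value bound of Götze and Margulis, applied as in Götze and Zaitsev (2014). After Poissonization the multiplicative inequality becomes a correlation inequality, of the kind found in Ginibre (1970) and Regev and Stephens-Davidowitz (2017). The main additional step is Lemma 3.3. It shows that two visits to unit intervals, at times whose distance is large but $o(N)$, are negligible.

Section 2 fixes notation, and Section 3 gives the concentration bounds. Theorem 1.1(i) and Theorem 1.2 are proved in Sections 4 and 5. They rely on estimates of characteristic functions, proved in Section 6, and on a conditional local limit theorem, proved in Section 7 together with Theorem 1.1(ii). The corollaries are derived in Section 8.

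## 2. Continuous time, notation and auxiliary results.

We write $\mathrm e\{x\}=e^{2\pi ix}$, and $\|x\|_{\mathbb Z}$ for the distance to the nearest integer point. The constants $c,C$ and those implied by $\ll$ may depend on $\mu,\phi,g$ and on test functions. They never depend on the position of an interval.

*Continuous time.* Let $X_n$ arrive at the $n$th point $\tau_n$ of an independent Poisson process of rate one. For real $m\ge0$ put $\Pi_m=\sum_{\tau_i\le m}\delta_{X_i}$. Let $W(m)$ and $H(m)$ be the statistics formed from $\Pi_m$, and let $\mathscr F_m$ be the natural filtration. For finite signed point measures, $U(h)$ and $\phi(U,V)$ denote integrals. Then
$$W(m+k)=W(m)+\phi(\Pi_m,\Pi'_k)+W'(k),\tag{2.1}$$
where primes refer to the independent observations arriving after time $m$. Conditional expectations given $\mathscr F_m$ are always computed from (2.1).

Put $\rho^2(h)=\mathbf E|\mathrm e\{h(X)\}-1|^2$, and note that $\rho(h\pm h')\le\rho(h)+\rho(h')$. Let $U_m$ be the difference of two independent copies of $\Pi_m$. Then
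$$|\mathbf E\,\mathrm e\{\Pi_m(h)\}|^2=\mathbf E\,\mathrm e\{U_m(h)\}=\exp\{-m\rho^2(h)\}.\tag{2.2}$$
For independent $U_m$ and $U_k'$, define
$$b_{m,k}(t)=\mathbf E\,\mathrm e\{t\phi(U_m,U'_k)\}=\mathbf E\exp\{-k\rho^2(t\phi(U_m,\cdot))\},\qquad\beta_n=b_{n/3,n/3}.\tag{2.3}$$
This function is continuous in $t$, symmetric in $(m,k)$, and decreasing in $m$ and in $k$.

*The limiting process.* Let $e_j$ be orthonormal eigenfunctions for the nonzero $q_j$, and let $\mathbb H$ be their closed span. Put
$$Z^N(u)=\Big(\frac{W(Nu)}N,\frac{H(Nu)}{\sqrt N}\Big),\qquad Z(u)=\Big(Y(u),\sum_jq_jB_j(u)e_j\Big).$$
These are Markov processes in $\mathbb R\times\mathbb H$. If $z_N\to z$, the transition laws of $Z^N$ from $z_N$ converge weakly to those of $Z$ from $z$. This is the usual limit theorem for U-statistics [cf. Dynkin and Mandelbaum (1983)]. It follows from (2.1) by truncating eigenfunction expansions in $L^2$ and applying the central limit theorem, together with the law of large numbers for $g$.

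For $h\in\mathbb H$, let $p(\cdot\,;h)$ be the density of $T_h=Y(1)+\sum_j\langle h,e_j\rangle B_j(1)$. Since $|\mathbf E\,\mathrm e\{tT_h\}|\ll(1+|t|)^{-5/2}$ uniformly in $h$, the function $p(y;h)$ is bounded and jointly continuous. Let $\mathscr G_u$ be the Brownian filtration. Given $Z(u)=z=(w,h)$, the density of $Y(u+v)$ is
$$p_v(y;z)=v^{-1}p\big((y-w)/v;\,h/\sqrt v\big).$$

The next lemma follows the method of Berman (1969).

**LEMMA 2.1.** *Let $0<\delta\le a<b\le1$. As $\varepsilon\to0$, the averages $(2\varepsilon)^{-1}\int_a^b\mathbf 1\{|Y(u)-y|\le\varepsilon\}\,du$ converge in $L^2$ to a variable $L_{a,b}(y)$, and*
$$\mathbf EL_{a,b}^2(y)\ll_\delta(b-a)^{3/2},\qquad\mathbf E\{L_{a,b}(y)\mid\mathscr G_a\}=\int_0^{b-a}p_v(y;Z(a))\,dv .$$

**PROOF.** The modulus of $\mathbf E\exp\{\frac i2(sB_1^2(u)+tB_1^2(u+v))\}$ equals
$$(1+t^2v^2)^{-1/4}\Big|1+\frac{uvt^2}{1+t^2v^2}-iu\Big(s+\frac t{1+t^2v^2}\Big)\Big|^{-1/2}.$$
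Integrating its fifth power, first in $s$ and then in $t$, gives $\mathscr O(u^{-3/2}v^{-1/2})$. By Hölder's inequality for five factors, $(Y(u),Y(u+v))$ has a continuous density bounded by $Cu^{-3/2}v^{-1/2}$. Hence the averages are Cauchy in $L^2$, and the first bound follows. The identity holds for the time interval $[a+\varepsilon,b]$ by bounded convergence, and we let $\varepsilon\to0$. $\square$

The same density bound shows that $L_{a,b}(y)$ is $L^2$-continuous in $y$, so it has a measurable version. For $y\ne0$ put $L(y)=\lim_{\delta\to0}L_{\delta,1}(y)$. This is finite, since $Y$ is continuous and $Y(0)=0$.

## 3. Concentration at one and at two times.

The following lemma is proved in Section 6.

**LEMMA 3.1.** *For $n\ge1$ and every measurable $h$,*
$$|\mathbf E\,\mathrm e\{tW(n)+\Pi_n(h)\}|^2\le\beta_n(t),\qquad\int_{-A}^A\beta_n^{9/20}(t)\,dt\ll_A\frac1n.\tag{3.1}$$
*Let $\varkappa=\min\{m,k\}\ge1/3$ and $C\varkappa^{-5/4}\le\lambda\le1$. If $b_{m,k}(t)\ge\lambda$ and $b_{m,k}(t')\ge\lambda$, then*
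$$|t-t'|\le C\lambda^{-2/5}(mk)^{-1/2}\quad\text{or}\quad|t-t'|\ge c\lambda^{2/5}.\tag{3.2}$$
*Moreover,*
$$\int_{-1}^1b_{m,k}(t)\,dt\ll(mk)^{-1/2}+\varkappa^{-5/4}.\tag{3.3}$$

The indicator of a unit interval is dominated by a constant multiple of a translate of the Fejér function $(\sin\pi x/\pi x)^2=\int_{-1}^1(1-|t|)\,\mathrm e\{tx\}\,dt$. Hence (2.1) and (3.1) give, for unit intervals $J$,
$$\mathbf P\{W(m+k)\in J\mid\mathscr F_m\}\ll1/k,\qquad m\ge0,\ k\ge1.\tag{3.4}$$

Call a function of $\Pi_m$ a *character average* if it is an average of functions $\mathrm e\{a+\Pi_m(h)\}$ with respect to a probability measure on the pairs $(a,h)$.

**LEMMA 3.2.** *If $G\ge0$ is a character average, $I$ is a unit interval and $m\ge1$, then*
$$\mathbf E\,G\,\mathbf 1\{W(m)\in I\}\ll(\mathbf EG)^{1/10}/m .$$

**PROOF.** Since $G\geq0$, the left side is $\ll\int_{-1}^1|\mathbf E\,G\,\mathrm e\{tW(m)\}|\,dt$. The integrand is at most $\mathbf EG$, and by (3.1) it is at most $\beta_m^{1/2}(t)$. It is therefore at most $(\mathbf EG)^{1/10}\beta_m^{9/20}(t)$. Now apply the integral bound in (3.1). $\square$

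**LEMMA 3.3.** *Let $1\le k\le m$. Uniformly in unit intervals $I,J$ and measurable $h$,*
$$\mathbf P\{W(m)\in I,\ W(m+k)+\Pi_{m+k}(h)\in J\}\ll\frac1{mk}\Big(\frac km+\frac1k\Big)^{1/800}.$$

**PROOF.** Put
$$\psi(t)=\mathbf E\big(\mathrm e\{tW'(k)+t\Pi_k'(h)+t\phi(\Pi_m,\Pi'_k)\}\mid\mathscr F_m\big).$$
By (3.1), $|\psi|\le\beta_k^{1/2}$. So the conditional probability of the second event is
$$\ll\int_{-1}^1|\psi|\,dt\le\int_{-1}^1\beta_k^{9/20}|\psi|^{1/10}\,dt.$$

Using two independent copies of $\Pi'_k$, we see that $|\psi(t)|^2$ is an average of functions $\mathrm e\{a+t\phi(\Pi_m,U'_k)\}$. It is thus a character average, and (2.2) gives $\mathbf E|\psi(t)|^2\le b_{k,m/2}(t)$. Hölder's inequality, (3.4) and Lemma 3.2 yield
$$\mathbf E|\psi(t)|^{1/10}\mathbf 1\{W(m)\in I\}\ll m^{-1}b_{k,m/2}^{1/200}(t).$$
By Hölder's inequality again, the probability in question is
$$\ll\frac1m\Big(\int_{-1}^1\beta_k^{9/20}\,dt\Big)^{199/200}\Big(\int_{-1}^1b_{k,m/2}\,dt\Big)^{1/200}.$$
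Now use (3.1) and (3.3). $\square$

## 4. Proof of Theorem 1.1(i).

The next lemma is proved in Section 7.

**LEMMA 4.1.** *After a null set of samples is discarded, the following holds. Let $f$ be continuous with compact support. Take any sequence of times $m,k$ and of realizations of $\Pi_m$ such that $k\to\infty$ and $H(m)/\sqrt k\to h$ in $\mathbb H$. Then, uniformly in $x\in\mathbb R$,*
$$k\,\mathbf E\{f(W(m+k)-x)\mid\mathscr F_m\}=p\Big(\frac{x-W(m)}k;h\Big)\int f(y-x)\,\mathfrak m(dy)+o(1).$$

**PROOF OF THEOREM 1.1(i).** Fix a continuous $f\ge0$ with compact support, and put
$$V_j=\int_{2^j}^{2^{j+1}}f(W(m))\,dm,\qquad\theta=p(0)\int f\,d\mathfrak m .$$
By (3.4) and Lemma 3.3,
$$\mathbf EV_j^2\ll\int_{2^j}^{2^{j+1}}\frac{dm}m\Big(1+\int_1^m\Big(\frac km+\frac1k\Big)^{1/800}\frac{dk}k\Big)\ll1.\tag{4.1}$$
For fixed $r\ge1$ let $V_{j,r}=\mathbf E\{V_j\mid\mathscr F_{2^{j-r}}\}$. Along each residue class of $j$ modulo $r+1$, the variables $V_j-V_{j,r}$ are martingale differences bounded in $L^2$. Hence
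$$J^{-1}\sum_{j\le J}(V_j-V_{j,r})\to0\quad\text{a.s.}\tag{4.2}$$
By (3.4), $V_{j,r}\le C$, with $C$ independent of $r$.

Next let $D_j=2^{-j}|W(2^j)|+2^{-j/2}\|H(2^j)\|$, so that $\mathbf ED_j\ll1$. We argue as in Lacey and Philipp (1990). By degeneracy, deleting the observations which arrive before time $2^i$, $i<j$, changes $D_j$ by $\mathscr O(2^{(i-j)/2})$ in $L^1$. For $K\ge1$, the variables $\min\{1,D_j/K\}$ therefore have geometrically decaying covariances, and they obey the strong law of large numbers. Consequently, the set $\{j:D_j>K\}$ has upper density at most $C/K$ a.s.

Fix $K$ and $\varepsilon>0$. By Lemma 4.1 with $x=0$ and $h=0$, there is a $\delta>0$ such that
$$\big|k\,\mathbf E\{f(W(m+k))\mid\mathscr F_m\}-\theta\big|\le\varepsilon$$
whenever $k\ge1/\delta$ and $|W(m)|+\|H(m)\|^2\le\delta k$. Choose $r$ large in terms of $K,\delta,\varepsilon$. Then $|V_{j,r}-\theta\log2|\ll\varepsilon$ for all large $j$ with $D_{j-r}\le K$. Together with (4.2), this gives
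$$\limsup_{J\to\infty}\Big|J^{-1}\sum_{j\le J}V_j-\theta\log2\Big|\ll\varepsilon+K^{-1}\quad\text{a.s.}$$
Thus $\int_0^Tf(W(m))\,dm=(\theta+o(1))\log T$ a.s.

For $T=\tau_{N+1}$, this integral equals $\sum_{n=0}^Nf(W_n)(\tau_{n+1}-\tau_n)$, with $\tau_0=0$. The spacings are standard exponential and independent of $(W_n)$. So the sum is $(1+o(1))\sum_{n\le N}f(W_n)+\mathscr O(1)$ a.s. Also $\log\tau_{N+1}\sim\log N$.

To obtain (1.6) in the nonlattice case, approximate $\mathbf 1_I$ from above and below. In the lattice case, choose $f=\mathbf 1_I$ on $\mathbb Z$. $\square$

## 5. Proof of Theorem 1.2.

We use compensators, in the spirit of Brown (1978). Write
$$f(x)=\sum_jf_j(x-x_{jN}),\qquad\kappa_j=\int f_j^\sharp\,d\mathfrak m_j .$$
The support of $f$ lies in a union $E$ of boundedly many unit intervals, all at distance at least $cN$ from zero. Call an arrival time $\tau$ a *hit* if $W(\tau-)\in E$.

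For a dyadic rational $\delta\in(0,1)$ put
$$\Xi=\sum_{\delta N<\tau\le N}f(W(\tau-)),\qquad\Lambda=\sum_j\kappa_jL_{\delta,1}(y_j).$$
By Doob's inequality, a hit occurs before time $\delta N$ with probability $\mathscr O(\delta)$. By (3.4), the expected number of hits within $N^{2/3}$ of time $N$ tends to zero. Since $\tau_{N+1}-N$ is of order $\sqrt N$, it suffices to prove, for fixed $\delta$, that
$$\mathbf Ee^{-\Xi}\to\mathbf Ee^{-\Lambda}.\tag{5.1}$$
From now on constants may depend on $\delta$.

The number of hits in $(\delta N,N]$ differs from $\int_{\delta N}^N\mathbf 1\{W(m)\in E\}\,dm$ by a martingale with bounded variance. Using (3.4) and Lemma 3.3 as in (4.1), we obtain
$$\mathbf E\,\Xi^2\ll1.\tag{5.2}$$

Let $\eta\le\delta$ be a small power of $1/2$, and divide $[\delta,1]$ at the points $u_i=\delta+i\eta$. Let $\Xi_i$ be the part of $\Xi$ coming from the block $(Nu_i,Nu_{i+1}]$. Put
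$$c_i=\mathbf E\{1-e^{-\Xi_i}\mid\mathscr F_{Nu_i}\},\qquad\tilde c_i=\int_{Nu_i}^{Nu_{i+1}}\mathbf E\{f^\sharp(W(m))\mid\mathscr F_{Nu_i}\}\,dm .$$

*Clusters.* Let us show that
$$\limsup_{N\to\infty}\sum_i\mathbf E|c_i-\tilde c_i|\ll\eta^{1/800}.\tag{5.3}$$
With $\tau,\tau'$ running over the arrival times in the $i$th block,
$$1-e^{-\Xi_i}=\sum_\tau\big(1-e^{-f(W(\tau-))}\big)\exp\Big\{-\sum_{\tau'>\tau}f(W(\tau'-))\Big\}.\tag{5.4}$$
Let $H'_l,W'_l$ be formed from the first $l$ observations arriving at or after $\tau$. Call the statistic after these $l$ arrivals the $l$th state. Its value is
$$W(\tau-)+W'_l+\Pi_{\tau-}(H'_l).$$
The last term vanishes a.s. if $H'_l=0$ in $L^2(\mu)$.

Replace the inner sum in (5.4) by $\sum_{l\ge1:H'_l=0}f(W(\tau-)+W_l')$. By Mecke's formula for Poisson processes, the resulting expression has conditional expectation $\tilde c_i$. Each term changes by at most one. It changes only if $\tau$ is a hit and, for a fixed $K\geq1$, one of the following occurs.

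(a) A state with $H'_l=0$ is left after the end of the block.

(b) A state with $H'_l\ne0$ and value in $E$ is left by time $\tau+K$.

(c) There is a hit in $(\tau+K,\tau+\eta N]$.

We bound the expected number of such $\tau$, again by Mecke's formula.

In case (a), the event is independent of $W(\tau-)$. By transience, its probability tends to zero as the distance from $\tau$ to the end of the block grows. Hence (3.4) shows that the contribution is $o(1)$.

In case (b), put $\tau=m$ and condition on the primed observations and their arrival times. Only finitely many $l$ are relevant. For each of them, $\Pi_m(H'_l)$ must lie in $E-E-W_l'$, which is covered by boundedly many unit intervals. Dominate their indicators by Fejér functions of $\Pi_m(H'_l)$. These are character averages, with expectation at most
$$\int_{-1}^1\exp\{-m\rho^2(tH'_l)/2\}\,dt .$$
This tends to zero as $m\to\infty$, because $H_l'\ne0$. By Lemma 3.2, the conditional probability of a hit of type (b) is $o(1/N)$. By (3.4) it is always $\mathscr O(1/N)$. Dominated convergence shows that the contribution is $o(1)$.

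In case (c), condition on the observation $X$ arriving at $\tau$ and apply Lemma 3.3 with $h=\phi(X,\cdot)$. The contribution is
$$\ll\int_{\delta N}^N\int_K^{\eta N}\Big(\frac km+\frac1k\Big)^{1/800}\frac{dk\,dm}{km}\ll\eta^{1/800}+K^{-1/800}.$$
Letting $K\to\infty$ proves (5.3).

*Compensators.* The walk $H$ has finitely many zeros, and the points $x_{jN}$ drift apart. Hence $f^\sharp-\sum_jf_j^\sharp(\cdot-x_{jN})\to0$ uniformly, and this difference is supported in $E$.

In $\tilde c_i$ write $m=N(u_i+v)$. By (3.4), the range $v\le\varepsilon$ contributes $\mathscr O(\varepsilon)$ in expectation. On the range $v>\varepsilon$, apply Lemma 4.1, using (3.4) and the tightness of $Z^N(u_i)$. It follows that $(\tilde c_i)_i$ converges in law, jointly with $(Z^N(u_i))_i$, to the vector with entries
$$\lambda_i=\sum_j\kappa_j\int_0^\eta p_v(y_j;Z(u_i))\,dv=\mathbf E\{\Lambda_i\mid\mathscr G_{u_i}\},\qquad\Lambda_i=\sum_j\kappa_jL_{u_i,u_{i+1}}(y_j).$$
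By Lemma 2.1, $\sum_i\mathbf E\Lambda_i^2\ll\eta^{1/2}$. Therefore $\sum_i\lambda_i\to\Lambda$ and $\max_i\lambda_i\to0$ in $L^2$, as $\eta\to0$.

Put $a_i=-\log(1-c_i)$ and $A=\sum_ia_i$. Let $\Phi$ be a continuous function, with values in $[0,1]$, of a path at finitely many dyadic times in $[\delta,1]$. Write $\overline{\lim}$ for $\limsup_{\eta\to0}\limsup_{N\to\infty}$. The preceding paragraph and (5.3) give
$$\overline{\lim}\,\mathbf E|\Phi(Z^N)-e^{-A}|\le\mathbf E|\Phi(Z)-e^{-\Lambda}|,\qquad\overline{\lim}\,\mathbf P\{A>R\}\le\mathbf P\{\Lambda\ge R\}.\tag{5.5}$$

*Conditional independence.* Fix $R$, and let $\iota$ be the first $i$ with $a_0+\dots+a_i>R$. Then
$$\mathscr E_i=\prod_{l<\min\{i,\iota\}}e^{a_l-\Xi_l}$$
is a martingale with $\mathscr E_0=1$, bounded by $e^R$. Denote its final value by $\mathscr E$. Its increments satisfy $\sum_i|\Delta\mathscr E_i|\le e^R(R+\Xi)$. With $M_i=\mathbf E\{\Phi(Z^N)\mid\mathscr F_{Nu_i}\}$ we get
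$$|\mathbf E\Phi(Z^N)\mathscr E-\mathbf E\Phi(Z^N)|=\Big|\sum_i\mathbf E\,\Delta M_i\,\Delta\mathscr E_i\Big|\le e^R\,\|R+\Xi\|_2\,\big\|\max_i|\Delta M_i|\big\|_2 .$$

As $N\to\infty$, the vector $(M_i)$ converges in law to the values of $\mathbf E\{\Phi(Z)\mid\mathscr G_u\}$ at the points $u_i$. This is a bounded martingale of a Brownian filtration, and so it is continuous. By (5.2), the right side above has $\overline{\lim}$ equal to zero.

Finally, $0\le e^{-A}\mathscr E\le1$, and $e^{-A}\mathscr E=e^{-\Xi}$ on $\{A\le R\}$. Hence (5.5) yields
$$\limsup_{N\to\infty}|\mathbf Ee^{-\Xi}-\mathbf Ee^{-\Lambda}|\le(e^R+1)\,\mathbf E|\Phi(Z)-e^{-\Lambda}|+\mathbf P\{\Lambda\ge R\}.$$
Choose first $R$ large, and then $\Phi$ so that $\Phi(Z)$ is close to $e^{-\Lambda}$ in $L^1$. This proves (5.1). $\square$

## 6. Characteristic functions and a multiplicative inequality.

This section proves Lemma 3.1.

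*Symmetrization.* Split $\Pi_n$ at time $n/3$. Apply the Cauchy–Schwarz inequality with respect to the second part, so that the first part is duplicated. Only the cross term then depends on the second part. By (2.2),
$$|\mathbf E\,\mathrm e\{tW(n)+\Pi_n(h)\}|^2\le\mathbf E\big|\mathbf E\big(\mathrm e\{t\phi(U_{n/3},\Pi'_{2n/3})\}\mid U_{n/3}\big)\big|=\beta_n(t).$$
This is the first assertion of (3.1).

*Discretization.* The next lemma reduces $b_{m,k}$ to five dimensions. The arbitrary exponent $\alpha$ is essential, because we need $\alpha<1/2$.

**LEMMA 6.1.** *There is a random matrix $\mathbb A$, with values in a compact subset of $\mathrm{GL}_5(\mathbb R)$, such that for $m,k\ge1/6$ and $\alpha>0$,*
$$b_{m,k}^\alpha(t)\ll_\alpha\mathbf E\,\vartheta_{\mathbb A}^\alpha(t),\qquad\vartheta_{\mathbb A}(t)=k^{-5/2}\sum_{j\in\mathbb Z^5}\exp\big\{-c|j|/\sqrt k-cm\|t\mathbb Aj\|_{\mathbb Z}^2\big\}.$$

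**PROOF.** By (1.3), the functions $\phi(\cdot,y_1),\dots,\phi(\cdot,y_5)$ are linearly independent for a set of $y$ of positive $\mu^5$-measure. So the matrix $\mathbb A=(\phi(x_i,y_l))_{i,l\le5}$ is invertible with positive probability. We can therefore choose a compact $\mathscr K\subset\mathrm{GL}_5(\mathbb R)$ and a set $\mathscr A$ with $\mu^5(\mathscr A)\ge c$, such that $\mathscr A_y=\{x:\mathbb A\in\mathscr K\}$ has measure at least $c$ for every $y\in\mathscr A$. Draw $y$ from $\mu^5$ conditioned on $\mathscr A$, and then $x$ from $\mu^5$ conditioned on $\mathscr A_y$.

For $F\ge0$ we have $\int F\,d\mu\ge c_1\mathbf E_y\sum_lF(y_l)$, and similarly for $x$. We also use Hölder's inequality in the form
$$\log\mathbf E\exp\{-\mathbf E_y\xi_y\}\le\mathbf E_y\log\mathbf E\exp\{-\xi_y\}.$$
Applied to (2.3), these give
$$\log b_{m,k}(t)\le\mathbf E_y\log\mathbf E\exp\Big\{-c_1k\sum_l|\mathrm e\{t\phi(U_m,y_l)\}-1|^2\Big\}.$$

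Let $J_1,\dots,J_5$ be independent differences of two Poisson variables with mean $c_1k$. The last expectation equals
$$\mathbf E\,\mathrm e\Big\{t\sum_lJ_l\phi(U_m,y_l)\Big\}=\mathbf E\exp\Big\{-m\rho^2\Big(t\sum_lJ_l\phi(\cdot,y_l)\Big)\Big\}.$$
Repeating the argument in $x$, we find
$$\log b_{m,k}(t)\le\mathbf E_y\mathbf E_x\log\mathbf E\exp\{-cm\|t\mathbb AJ\|^2_{\mathbb Z}\}.$$

Split $J$ into two independent halves. If $J=j$, one half has norm at least $|j|/2$, while the other has point masses $\mathscr O(k^{-5/2})$. Hence $\mathbf P\{J=j\}\ll k^{-5/2}e^{-c|j|/\sqrt k}$. It remains to multiply the last display by $\alpha$, exponentiate, and apply Jensen's inequality. $\square$

*Integration.* For a lattice $\Delta\subset\mathbb R^{2d}$, let $\mathfrak a(\Delta)$ be the supremum of the reciprocal covolumes of its subgroups. Let $\mathrm{SL}_2(\mathbb R)$ act on $\mathbb R^d\times\mathbb R^d$ by scalar blocks, and let $K_\theta$ be the rotations. We use the following theorem of Götze and Margulis [see Götze and Zaitsev (2014), Lemma 8.2, and Buterus, Götze, Hille and Margulis (2022)]. If $\alpha d>2$ and $D\in\mathrm{SL}_2(\mathbb R)$, then
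$$\int_0^{2\pi}\mathfrak a(DK_\theta\Delta)^\alpha\,d\theta\ll_{\alpha,d}\mathfrak a(\Delta)^\alpha\|D\|^{\alpha d-2}.\tag{6.1}$$

Take $d=5$, $\alpha=9/20$, $m=k=n/3$ and $r=\sqrt n$. Put
$$\Delta=\mathbb Z^5\times\mathbb A\mathbb Z^5,\qquad D(x,y)=(rx,y/r),\qquad T_t(x,y)=(x-ty,y).$$
By Minkowski's second theorem, a lattice $\Delta'\subset\mathbb R^{10}$ of bounded covolume has $\mathscr O(R^{10}\mathfrak a(\Delta'))$ points in the ball of radius $R\ge1$. Hence
$$\vartheta_{\mathbb A}(t)\ll r^{-5}\sum_{v\in DT_t\Delta}e^{-c|v|}\ll r^{-5}\,\mathfrak a(DT_t\Delta).$$

For $|t|\le A$ write $T_t=P_tK_\theta$, where $t=\tan\theta$ and $P_t$ is lower triangular and bounded. Then $DP_tD^{-1}$ is bounded too, so that $\mathfrak a(DT_t\Delta)\ll_A\mathfrak a(DK_\theta\Delta)$. Since $5\alpha>2$, (6.1) gives
$$\int_{-A}^A\vartheta^\alpha_{\mathbb A}(t)\,dt\ll_Ar^{-2},$$
uniformly in $\mathbb A\in\mathscr K$. With Lemma 6.1, this proves the second assertion of (3.1).

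**LEMMA 6.2.** *For all $t,t'$ we have $b_{m,k}(t)\,b_{m,k}(t')\le b_{m,k/2}(t-t')$.*

**PROOF.** Write $U=U_m$. By (2.2), convexity, and the inequality $1-\cos a\cos b\le(1-\cos a)+(1-\cos b)$,
$$\begin{aligned}\mathbf E\cos2\pi U(h)\cos2\pi U(h')&=\tfrac12\big(e^{-m\rho^2(h+h')}+e^{-m\rho^2(h-h')}\big)\\&\ge e^{-m\rho^2(h)-m\rho^2(h')}=\mathbf E\cos2\pi U(h)\;\mathbf E\cos2\pi U(h').\end{aligned}$$
The variable $G_t=\exp\{-k\rho^2(t\phi(U,\cdot))\}$ is the average of $\cos2\pi t\phi(U,U_k')$ over $U'_k$. It follows that $\mathbf EG_t\,\mathbf EG_{t'}\le\mathbf EG_tG_{t'}$. Finally, $G_tG_{t'}\le G_{t-t'}^{1/2}$ by the subadditivity of $\rho$. $\square$

To finish the proof of Lemma 3.1, we bound $\vartheta_{\mathbb A}(t)$ for $0<|t|\le1$. Divide $\mathbb R^5$ into cubes of side $1/|t|$. The image of a cube under $t\mathbb A$ has bounded diameter. So the sum of $\exp\{-cm\|t\mathbb Aj\|_{\mathbb Z}^2\}$ over one cube is $\ll(1+|t|^{-1}m^{-1/2})^5$. The maxima of $e^{-c|j|/\sqrt k}$ over the cubes add up to $\mathscr O((1+|t|\sqrt k)^5)$. Lemma 6.1 now gives
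$$b_{m,k}^{1/5}(t)\ll|t|+\frac1{|t|\sqrt{mk}}+\frac1{\sqrt k}+\frac1{\sqrt m},$$
which is trivial for $|t|>1$.

Together with Lemma 6.2, this implies (3.2). By (3.2), the set $\{|t|\le1:b_{m,k}(t)\ge\lambda\}$ has measure $\ll\lambda^{-4/5}(mk)^{-1/2}$ for $\lambda\ge C\varkappa^{-5/4}$. Integration in $\lambda$ gives (3.3). $\square$

## 7. The local limit theorem and the singular series.

Put
$$b(t)=\lim_n\beta_n(t)=\inf_{m,k}b_{m,k}(t),\qquad\mathscr R=\{t:b(t)>0\}.$$
By Lemma 6.2, $\mathscr R$ is a group. By (3.2), distinct points of $\{b\ge\lambda\}$ are at distance at least $c\lambda^{2/5}$. Since $2/5<1/2$, the set $\mathscr R$ is countable and
$$\sum_{|t|\le A}b^{1/2}(t)<\infty\quad\text{for every }A.\tag{7.1}$$

**LEMMA 7.1.** *If $t\in\mathscr R$, there is a finite partition of $\mathscr X$ such that, on each product of two cells, $t\phi$ is a.e. congruent modulo $1$ to a rational constant.*

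**PROOF.** Consider the group of measurable maps $\mathscr X\to\mathbb R/\mathbb Z$ modulo null sets, with the metric $\rho$. Let $\pi$ be the law of $t\phi(X,\cdot)$ in this group. It is carried by a separable subgroup. Letting $k\to\infty$ in (2.3), we see that $t\phi(U_m,\cdot)$ is the zero element with probability at least $b(t)$, for every $m$.

If $\pi$ had a nonatomic part of mass $a>0$, this probability would be at most $e^{-2am}$. So $\pi$ is atomic, and its atoms generate a countable group $\mathbb G$. The probability then equals
$$\int_{\widehat{\mathbb G}}\exp\Big\{-2m\int(1-\operatorname{Re}\chi)\,d\pi\Big\}\,d\chi .$$
As $m\to\infty$, this tends to the Haar measure of the trivial character. Thus $\mathbb G$ is finite.

Partition $\mathscr X$ according to the value of $t\phi(x,\cdot)$ in $\mathbb G$. On a product of two cells, $t\phi$ modulo $1$ does not depend on the first variable. By symmetry, it does not depend on the second. Its value is annihilated by the order of $\mathbb G$. $\square$

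Let $t\in\mathscr R$. By Lemma 7.1, $\mathrm e\{t\sum_{i<j}\phi(X_i,X_j)\}$ is a periodic function of the numbers of observations in the cells. Expanding it in a finite Fourier series gives, a.s. for all $m$,
$$\mathrm e\{tW(m)\}=\sum_\nu w_\nu\,\mathrm e\{\Pi_m(g_\nu)\}.\tag{7.2}$$
Here each $g_\nu-tg$ is a step function with rational values.

Let $\hat{\mathfrak m}(t)$ be the sum of those $w_\nu$ for which $g_\nu(X)\in\mathbb Z$ a.s. Put $\hat{\mathfrak m}(t)=0$ for $t\notin\mathscr R$. By (2.2) and (3.1), for every real $t$,
$$\hat{\mathfrak m}(t)=\lim_{m\to\infty}\mathbf E\,\mathrm e\{tW(m)\},\qquad|\hat{\mathfrak m}(t)|\le b^{1/2}(t).\tag{7.3}$$

If $\hat{\mathfrak m}(t)\ne0$ for some $t\ne0$, then $t\phi$ and $tg$ both take finitely many rational values modulo $1$, and the statistic is lattice. Hence $\hat{\mathfrak m}=\mathbf 1_{\{0\}}$ in the nonlattice case.

In the lattice case $\hat{\mathfrak m}$ has period one, and $\mathbb Z\subset\mathscr R\subset\mathbb Q$ because $\phi\ne0$. Sums of probabilities over $n\le N$ differ from the corresponding integrals over $m\le N$ by $\mathscr O(\sqrt N)$. So (7.3) and (7.1) show that the limits (1.5) exist, and that
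$$\mathfrak S_q(x)=\sum_{a\bmod q}\hat{\mathfrak m}(a/q)\,\mathrm e\{-ax/q\},\qquad\mathfrak S(x)=\sum_{t\in\mathscr R/\mathbb Z}\hat{\mathfrak m}(t)\,\mathrm e\{-tx\}.\tag{7.4}$$
The last series converges absolutely. In particular, $\mathfrak S$ is a uniform limit of periodic functions.

**PROOF OF LEMMA 4.1.** For each $t\in\mathscr R$, discard the null set on which (7.2) fails, or on which an a.s. integer valued $g_\nu$ takes a noninteger value at some observation.

Suppose first that $f(x)=\int_{-A}^A\hat f(t)\,\mathrm e\{tx\}\,dt$ and $f(x)=\mathscr O(x^{-2})$. Then
$$\int f(y-x)\,\mathfrak m(dy)=\sum_t\hat f(t)\,\hat{\mathfrak m}(t)\,\mathrm e\{-tx\}.\tag{7.5}$$
In the lattice case this follows from (7.4) by Poisson summation.

Put $\psi(t)=\mathbf E(\mathrm e\{tW(m+k)\}\mid\mathscr F_m)$ and $\Theta=(W(m+k)-W(m))/k$. The conditional law of $\Theta$ tends to that of $T_h$. We claim that, for fixed $t\in\mathscr R$ and $s\in\mathbb R$,
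$$\psi(t+s/k)\,\mathrm e\{-sW(m)/k\}\to\hat{\mathfrak m}(t)\,\mathbf E\,\mathrm e\{sT_h\}.\tag{7.6}$$

Insert (7.2) in the left side. The terms with integer valued $g_\nu$ give the right side. For any other term, fix $R$ and delete from $\Theta$ the observations arriving in $(m,m+R]$. This changes $\Theta$ by $o(1)$ in probability. The expectation then has a factor of modulus $\exp\{-R\rho^2(g_\nu)/2\}$. Letting $R\to\infty$ proves (7.6).

Fix $\lambda>0$. The compact sets $\{|t|\le A:\beta_k(t)\ge\lambda\}$ decrease to the finite set $\mathscr R_\lambda=\{|t|\le A:b(t)\ge\lambda\}$. By (3.2), for large $k$ they lie within $C\lambda^{-2/5}/k$ of $\mathscr R_\lambda$. Outside them, $|\psi|\le\lambda^{1/20}\beta_k^{9/20}$. For $K\ge C\lambda^{-2/5}$, (3.1) and (7.6) therefore give
$$\begin{aligned}k\int\hat f(t)\,\mathrm e\{-tx\}\,\psi(t)\,dt={}&\sum_{t\in\mathscr R_\lambda}\hat f(t)\,\hat{\mathfrak m}(t)\,\mathrm e\{-tx\}\int_{-K}^K\mathrm e\Big\{-s\,\frac{x-W(m)}k\Big\}\,\mathbf E\,\mathrm e\{sT_h\}\,ds\\&+\mathscr O(\lambda^{1/20})+o(1),\end{aligned}$$
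uniformly in $x$. Let $K\to\infty$ and then $\lambda\to0$. By (7.1) and (7.5), the lemma holds for such $f$.

A continuous function with compact support lies between two functions of this kind whose difference is at most $\varepsilon/(1+x^2)$. Since $\mathfrak m$ gives uniformly bounded mass to unit intervals, the general case follows. $\square$

**PROOF OF THEOREM 1.1(ii).** Suppose, say, that $q_1>0$. Write $Y(1)=q_1B_1^2(1)/2+Y'$, with independent summands. The first has a positive continuous density on $(0,\infty)$, and $\mathbf P\{Y'<0\}\ge\mathbf P\{Y(1)<0\}>0$. Hence $p$ is bounded below near zero.

Consider the lattice case. If $x$ is not attained modulo some $q$, then $\mathfrak S(x)=0$ by (1.5). Assume now that $x$ is attained modulo every $q$.

Call $q$ *admissible* if $1/q\in\mathscr R$. For admissible $q$, Lemma 7.1 provides a finite partition, with cells of positive measure, on which $\phi$ and $g$ have constant residues $\phi_{ab}$ and $g_a$ modulo $q$. Then $W(m)$ modulo $q$ is determined by the cell counts $n_a$ modulo $q$, or modulo $2q$ if $q$ is even. These counts are asymptotically jointly uniform modulo any integer.

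It follows that $\mathfrak S_q(x)>0$ for admissible $q$. By the Chinese remainder theorem, $\mathfrak S_{qq'}=\mathfrak S_q\mathfrak S_{q'}$ for coprime admissible $q,q'$. By (7.4), $\mathfrak S(x)$ is thus an absolutely convergent product, over the primes $\ell$, of the factors $\lim_k\mathfrak S_{\ell^k}(x)$. If only finitely many powers of $\ell$ are admissible, the factor is positive.

Suppose that all powers of $\ell$ are admissible. Choose the partitions for the moduli $\ell^k$ to be nested. At level $k$, the number $2(W(m)-x)$ is congruent modulo $\ell^k$ to
$$P_k(n)=\sum_{a,b}\phi_{ab}n_an_b+\sum_a(2g_a-\phi_{aa})n_a-2x .$$
For $l\le k$, let $\bar n$ be obtained by merging the counts into the cells of level $l$. Modulo $\ell^l$, the value and the partial derivatives of $P_k$ at $n$ agree with those of $P_l$ at $\bar n$.

Call a zero of $P_l$ modulo $\ell^l$ *regular* if some partial derivative there has $\ell$-adic valuation less than $l/2$. Suppose that a regular zero exists, and let $k\ge l$. A proportion $c_0>0$ of the vectors $n$ modulo $\ell^k$ merge to it, where $c_0$ does not depend on $k$. By Hensel's lemma, each such $n$ becomes a zero of $P_k$ after one fixed coordinate is changed. Thus the zeros of $P_k$ have density at least $c_0\ell^{-k}$, and $\mathfrak S_{\ell^{k-1}}(x)\ge c_0/\ell$.

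It remains to find a regular zero. Choose $\xi_1,\dots,\xi_{10}$, avoiding the exceptional null sets, such that $(\phi(\xi_i,\xi_{5+j}))_{i,j\le5}$ is invertible. The residues attached to the cells of $\xi_i$ and $\xi_j$ define $\ell$-adic integers $\phi_{ij}$, equal to $\phi(\xi_i,\xi_j)$ for $i\ne j$. The form $F(z)=\sum\phi_{ij}z_iz_j$ has rank at least five. It therefore has a nonsingular zero $z\in\mathbb Z_\ell^{10}$ [Serre (1973), Chapter IV]. Let $v<\infty$ be the valuation of some $\partial_iF(z)$, and put $l=2v+1$.

By assumption, $P_{2l}$ has a zero $n$. If it is not regular, all partial derivatives there vanish modulo $\ell^l$. Merge $n$ to level $l$ and add each $z_i$ to the cell of $\xi_i$. The result is a zero of $P_l$ with a partial derivative of valuation $v<l/2$. $\square$

## 8. Applications.

**PROOF OF COROLLARY 1.3.** (i) Put
$$A_N(a)=\int\mathbf 1\{W_n\in[Ny-a,Ny]\text{ for some }n\le N\}\,dy .$$
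First restrict the integral to $|y|\le R$. A mixed moment of the resulting bounded variables is the integral, over $y_1,\dots,y_r$, of the probability that $r$ windows are all occupied. For distinct nonzero $y_j$, Theorem 1.2 and (1.8) show that this probability tends to $\mathbf E\prod_j(1-e^{-a_j\gamma L(y_j)})$.

The variables $\max_{n\le N}|W_n|/N$ are tight, and $L$ vanishes outside the range of $Y$. Letting $R\to\infty$, we obtain
$$A_N(a)\to_{\mathscr D}\int\big(1-e^{-a\gamma L(y)}\big)\,dy,$$
jointly for finitely many $a$.

Now $NA_N(a)-a$ is the sum of $\min\{a,\text{gap}\}$ over all gaps. Hence
$$\frac{A_N(a+\varepsilon)-A_N(a)}\varepsilon\le\frac{1+\Gamma_N(a)}N\le\frac{A_N(a)-A_N(a-\varepsilon)}\varepsilon .$$
The limit of $A_N$ is differentiable in $a>0$, and (i) follows.

(ii) Apply the same argument to $\int\mathbf 1\{[Ny]\in\{W_1,\dots,W_N\}\}\,dy$. By Theorem 1.2 along subsequences, the probability that $[Ny_1],\dots,[Ny_r]$ are all values is
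$$\mathbf E\prod_j\big(1-\exp\{-\gamma\,\mathfrak S([Ny_j])L(y_j)\}\big)+o(1).$$
Since $\mathfrak S$ is a uniform limit of periodic functions, integration in $y_j$ averages $\mathfrak S([Ny_j])$ with respect to $\sigma$ in the limit. $\square$

**PROOF OF COROLLARY 1.4.** In continuous time the walk equidistributes modulo every $q$. So (1.5) is the classical singular series. Also $Y=|B|^2/d$, where $B$ is a $d$-dimensional Brownian motion.

Apply Theorem 1.2 along subsequences, with $N=Kx$ and $y=1/K$. By scaling, the probability of missing the sphere up to time $Kx$ is
$$\mathbf E\exp\{-\gamma\,\mathfrak S(x)L^{(K)}\}+o(1),$$
where $L^{(K)}$ is the occupation density of $Y$ at level $1$ up to time $K$. The probability of entering the ball of radius $\sqrt x$ after time $Kx$ is $\mathscr O(K^{1-d/2})$.

As $K\to\infty$, $L^{(K)}$ increases to the total local time of a transient diffusion at a level which it hits a.s. This variable is exponential. Its mean is
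$$\int_0^\infty p(1/u)\,\frac{du}u=\mathbf E\frac1{Y(1)}=\frac d{d-2}.$$
Its Laplace transform at $\gamma\,\mathfrak S(x)$ gives the result. $\square$

*The Cramér–von Mises statistic.* Let $\omega_n^2=n\int(F_n-F)^2\,dF$ for a sample from a continuous distribution function $F$, and let $p_\omega$ be its limiting density. Then $n(\omega_n^2-y)$ is a nonlattice statistic of type (1.1) with infinitely many nonzero eigenvalues. For $y>0$ and $a>0$, Theorem 1.1 gives
$$\#\{n\le N:|\omega_n^2-y|\le a/n\}\sim2a\,p_\omega(y)\log N\quad\text{a.s.}$$
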